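# How Many Weight Transfers Does a Modulated Ensemble Need? Overlap and the Cost of Causal Outcome Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal outcome intervals under hidden confounding can be obtained by reweighting an ensemble of $m$ predictors until a quantile is extremal. Caus-Modens does this by greedy transfers of weight, each followed by a quantile search. We determine how many searches can be needed, both for the greedy algorithm and for its bulk variant. The answer depends on treatment overlap. Under the marginal sensitivity model, both counts are linear in $m$ if the propensity stays away from zero or the sensitivity parameter stays bounded. Without either condition, the worst cases are $\Theta(m^{3/2})$ and $\Theta(m\log m)$. For location-scale ensembles, the greedy count is linear regardless of overlap. Under arbitrary constraints on two-valued weights, the bulk variant takes $O(m^2\log m)$ steps and can take $\Omega(m^2)$. This extends the strongly polynomial iteration bound for Dinkelbach's method from linear costs to arbitrary increasing costs.

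## 1. Introduction

When confounders are hidden, the distribution of a causal outcome is only partially identified. A sensitivity model describes the distributions that remain plausible, and each endpoint of a prediction interval becomes an optimization problem. That problem must be solved again for every individual, treatment, and level of confounding.

In Caus-Modens, introduced by Marmarelis et al. (2023), the plausible distributions are mixtures of $m$ ensemble members with weights in $[\underline\omega,\overline\omega]$. A greedy algorithm moves weight between two members, recomputes the quantile, and repeats. Its authors prove that it stops only at the optimum. They state without proof that its runtime is quadratic in $m$, and they suggest moving weight in bulk because the quantile search is the bottleneck. A search evaluates every member, so quadratic runtime requires $O(m)$ steps.

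We ask how many steps the two procedures can take. Table 1 gives the answers in terms of

$$
k=m\,\frac{1-\underline\omega}{\overline\omega-\underline\omega},\qquad R=\min\{m,\ \overline\omega/\underline\omega\}.
$$

| Setting | Greedy | Bulk |
|---|---|---|
| General weight bounds | $\Theta(m+kR)$ | $\Theta(m+R\log(k+1))$ |
| Marginal sensitivity model (MSM), strict overlap | $O(m)$ | $O(m)$ |
| MSM, worst parameters | $\Theta(m^{3/2})$ | $\Theta(m\log m)$ |
| Location-scale members, any weight bounds | $O(m)$ | |
| Arbitrary constraints on two-valued weights | | $\Omega(m^2)$, $O(m^2\log m)$ |

*Table 1. Worst-case numbers of steps. The lower bounds in the first row are for integer $k\le m/2$.*

### 1.1 Related Work

Sensitivity analyses that reweight observed outcomes or conformity scores (Kallus et al., 2019; Dorn and Guo, 2022; Jin et al., 2023) rely on a single ordering of the sample. Ensemble members have no such ordering, because their distribution functions can cross.

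The closest results concern the method of Dinkelbach (1967), which is the bulk procedure applied to linear functions. Over an arbitrary family of subsets of $m$ elements, Radzik (1992, 1998) bounded its iterations by a polynomial in $m$ alone. Wang et al. (2006) improved the bound to $O(m^2\log m)$, and Dadush et al. (2020) obtained $O(m\log m)$ for an accelerated variant. Goemans et al. (2017) treat submodular line search, and Asadi et al. (2026) treat policy iteration with box-constrained transition probabilities. For linear ratios under a cardinality constraint, Eppstein and Hirschberg (1997) give a different algorithm that runs in linear time.

We borrow two ideas from this literature. One is to measure progress by variables that become permanently fixed (Tardos, 1985). The other is Goemans' observation, reported by Radzik (1998), that subset sums occupy few orders of magnitude.

### 1.2 Motivation

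Analyses of Dinkelbach's method view it as Newton's method on a concave envelope and track the slopes. Distribution functions provide only monotonicity. Two members may cross arbitrarily often, so the immediate bound on the bulk procedure is the number of extreme weight assignments, which can be exponential.

Even for Gaussian members, the best assignment follows a level in an arrangement of lines, and such a level can have superlinearly many vertices (Tóth, 2001). A linear bound therefore cannot come from counting changes of the best assignment. We instead compare every iterate with the values that the members take at the optimum.

## 2. Approach

Fix a treatment, an individual, and a quantile rank $\beta\in(0,1)$. We study the upper endpoint of the interval. The lower endpoint follows by reflecting the outcome.

**Assumption 1 (Ensemble and Weights).** The members $F_1,\dots,F_m$ are continuous, strictly increasing distribution functions on $\mathbb R$. The weights $w\in[\underline\omega,\overline\omega]^m$ have mean one, and $0<\underline\omega<1<\overline\omega$.

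The target $q^*$ is the largest $\beta$-quantile of $m^{-1}\sum_iw_iF_i$, which is attained by compactness. Write

$$
w_i=(\overline\omega-\underline\omega)(\gamma+u_i),\qquad \gamma=\frac{\underline\omega}{\overline\omega-\underline\omega}.
$$

The *loads* $u_i$ lie in $[0,1]$ and sum to $k$, and $R=\min\{m,1+1/\gamma\}$. A member is *full* if $u_i=1$, *empty* if $u_i=0$, and *fractional* otherwise.

If $q$ is the current quantile, member $i$ has *height* $v_i=F_i(q)$. Every *state* $(u,v)$ satisfies

$$
\sum_i(\gamma+u_i)v_i=\beta(\gamma m+k).\tag{1}
$$

Loads $u'$ give a larger quantile exactly when $\langle u',v\rangle<\langle u,v\rangle$. Hence $q=q^*$ exactly when $u$ minimizes $\langle\cdot,v\rangle$. This is the optimality condition of Marmarelis et al. We call such a state *final*.

**Definition (Transfer Rules).** From a non-final state:

- The *greedy rule* moves as much load as possible from a highest nonempty member, the *sender*, to a lowest non-full member, the *receiver*.
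- The *bulk rule* reassigns the entire load, filling members in increasing order of height.

Both rules start from $u_i=k/m$ unless stated otherwise, and break ties by a fixed order. Every step strictly raises the quantile, and hence every height. Appendix A gives pseudocode.

**Example 1.** Under the MSM of Tan (2006), with parameter $\Gamma>1$ and nominal propensity $e\in(0,1)$,

$$
\underline\omega=e+\frac{1-e}{\Gamma},\qquad \overline\omega=e+(1-e)\Gamma,\qquad k=\frac m{\Gamma+1}.
$$

**Example 2.** Call an ensemble *single-crossing* if each difference $F_i-F_j$, $i\ne j$, has at most one zero and changes sign there. Distinct members of a location-scale family, such as Gaussian or Cauchy predictors, have this property. Their differences have the signs of nonzero affine functions.

### 2.1 Measuring a State Against the Optimum

Put $z_i=F_i(q^*)$ and label the members so that $z_1\le\dots\le z_m$. Let $\ell_j=z_{j+1}-z_j$. For a state $(u,v)$, define

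$$
U_j=\sum_{i:\,v_i>z_j}u_i,\qquad C_j=\#\{i>j:\ v_i\le z_j\},\qquad E_j=U_j-(k-j)_+-\frac\gamma2\,C_j .
$$

Here $U_j$ is the load above level $z_j$, and $(k-j)_+$ is the optimal load on members $j+1,\dots,m$. The count $C_j$ never increases during a run.

## 3. Convergence Properties

Because $\underline\omega>0$, every member contributes to the mixture. If many members lag behind their final heights, then (1) forces excess load onto high members.

**Lemma 1 (Balance).** *Every non-final state satisfies $\sum_{j=1}^{m-1}\ell_jE_j>0$.*

This inequality limits how many members can be waiting to receive load, which leads to the main result. All implied constants below are absolute.

**Theorem 2 (Worst-Case Step Counts).** *Under Assumption 1, the greedy rule stops after $O(m+kR)$ steps and the bulk rule after $O(m+R\log(k+1))$ steps. Whenever $k\le m/2$ is an integer, and for every $\beta$, each bound is attained up to a constant factor by some ensemble.*

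**Corollary 3 (Overlap).** *Under the MSM, the greedy rule takes*

$$
O\big(m+m\min\{1/e,\ \Gamma,\ m/\Gamma\}\big)
$$

*steps. This is tight when $e\le1/2$ and $m/(\Gamma+1)$ is an integer. Over all $e$ and $\Gamma$, the worst case is $\Theta(m^{3/2})$ for the greedy rule and $\Theta(m\log m)$ for the bulk rule.*

The linear step count behind the quadratic runtime is therefore correct for each fixed sensitivity model, but it does not hold uniformly. When the weight bounds are far apart, the worst case from an extreme starting point is known exactly.

**Proposition 4 (Exact Counts).** *Let $k$ be an integer and let the initial loads lie in $\{0,1\}$. The greedy and bulk rules take at most*

$$
k(m-k)\qquad\text{and}\qquad\sum_{p=1}^k\Big\lceil\frac{m-k}p\Big\rceil
$$

*steps, respectively. Both numbers are attained if $\gamma(m-k)\le1/4$.*

Next, we show that superlinear behavior of the greedy rule requires members that meet repeatedly or tangentially. In particular, it cannot occur for the ensembles of Example 2.

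**Theorem 5 (Single-Crossing Ensembles).** *On a single-crossing ensemble, the greedy rule takes $O(m)$ steps, uniformly over the weight bounds.*

Finally, one may wish to restrict which groups of members can be upweighted together. The bulk rule remains polynomial under any such restriction.

**Theorem 6 (Arbitrary Constraints).** *Let $f_1,\dots,f_n$ be continuous and strictly increasing, and let $\kappa\in\mathbb R$. Let $\mathcal S$ be any family of subsets of $\{1,\dots,n\}$ such that each equation $\sum_{i\in S}f_i(q)=\kappa$ has a root $q(S)$. From a set $S$, move to a minimizer of $\sum_{i\in S'}f_i(q(S))$ over $S'\in\mathcal S$, stopping if $S$ is already a minimizer.*

*This iteration reaches $\max_Sq(S)$ in $O(n^2\log n)$ steps. For every $n\ge4$, some instance with three-element sets takes $\lfloor n/4\rfloor^2-1$ steps.*

For an ensemble with loads restricted to a family of zero-one vectors, take $n=m+1$ and $f_i=F_i$ for $i\le m$. Then add to every set one element with $f_{m+1}=\gamma\sum_iF_i$. The upper bound matches that of Wang et al. (2006) while assuming neither linearity nor concavity. It does assume that each cost increases, whereas the linear theory allows individual slopes of either sign.

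The lower bounds are proved in §4 and the upper bounds in Appendix B.

## 4. Adversarial Evaluations

We give three constructions. Throughout this section $k$ is an integer.

**How an ensemble is built.** Consider a game with arbitrary real heights. The rule moves from $u$ to $u'$, producing the *gain* $\langle u-u',v\rangle$. An adversary then raises the heights to some $v'\ge v$, at the *cost* $\sum_i(\gamma+u_i')(v_i'-v_i)$. The cost must be strictly less than the gain.

Every finite play $(u^t,v^t)$ is the beginning of a run on an actual ensemble. Indeed, the condition on costs says that $c_t=\sum_i(\gamma+u^t_i)v^t_i$ strictly decreases. For small $\eta>0$, the numbers

$$
\tilde v_i^t=\beta+\eta\Big(v_i^t-\frac{c_t}{\gamma m+k}\Big)
$$

lie in $(0,1)$, strictly increase in $t$, and satisfy (1). Choose strictly increasing continuous distribution functions with $F_i(t)=\tilde v^t_i$. The rule makes the same choices on this ensemble, since a common increasing affine change of heights does not affect them.

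### 4.1 Linear Lower Bounds

For the greedy rule, place $k$ members at height $0$ and the rest at height $1$, and never raise them. All $m-k$ high members must be emptied, and each step empties at most one.

For the bulk rule, place $k-1$ members at $-1$, one at $1$, and $m-k$ at $0$. After each step, slightly raise the loaded member at height $0$. The rule then loads each of these $m-k$ members in turn.

Both rules thus take at least $m/2$ steps when $k\le m/2$.

### 4.2 A Recycled Pool

Let $n\ge1$ satisfy $\gamma n\le1/4$. A *$p$-configuration* consists of the following, up to a common increasing affine change of heights:

- a pool of $n$ empty members at height $0$;
- $p$ full *active* members at height $1$;
- $k-p$ full members below $0$;
- any remaining members, which are empty and above height $2$.

**One phase.** While a pool member remains at height $0$, each step replaces active members by members from height $0$. Pair each newcomer with a member that it replaced, and raise it to $\gamma$ below that member. The newcomer becomes active. A replacement at height $y\le1$ gains $y$ and costs $(1+\gamma)(y-\gamma)<y$, so this response is legal.

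Each replacement adds $\gamma$ to the total shortfall of the active members from height $1$. That shortfall stays at most $\gamma n\le1/4$, so all active and replaced members have heights in $[3/4,1]$.

The greedy rule makes one replacement per step. Under the bulk rule, the active members share one height, strictly below all replaced members. It therefore makes $p$ replacements per step, except possibly in the last. The phase takes $n$ greedy steps or $\lceil n/p\rceil$ bulk steps.

Modify the response to the last step by leaving one newcomer at height $0$. This saves at least $3(1+\gamma)/4$. Raising the other active members to $1$ costs at most $(1+\gamma)/4$, and raising the $n$ replaced members to $1$ costs at most $\gamma n/4\le1/16$. The remainder pays for raising the $p-1$ active members to $1+\varepsilon$, for some $\varepsilon\in(0,1/2]$.

For $p>1$, this is a $(p-1)$-configuration whose pool is the replaced members. Starting from a $P$-configuration, we can therefore force

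$$
nP\ \text{ greedy steps},\qquad\text{or}\qquad\sum_{p=1}^P\lceil n/p\rceil\ge n\ln(P+1)\ \text{ bulk steps}.\tag{2}
$$

Taking $n=m-k$ and $P=k$ gives the lower bounds of Proposition 4.

**Starting from uniform loads.** Let $k\le m/2$, $n=\lfloor\min\{m,1/\gamma\}/4\rfloor$, and $P=\lfloor k/4\rfloor$. If $n=0$ or $P=0$, then $kR=O(m)$ and §4.1 suffices. Otherwise, place $k$ members at $-1,\dots,-k$, place $n$ members at $0$, and place the rest at a large height $H$. This last group has at least $m/4$ members, so its load is at least $k/4$.

The first bulk step fills the negative members and gains at least $Hk/4$. For large $H$, this pays for raising $P$ of them to $1$, which gives a $P$-configuration.

The greedy rule fills the negative members one at a time, drawing first from height $H$ and then from height $0$. Loads remain multiples of $1/m$, so every transfer has size at least $1/m$. The first $P$ members are filled from height $H$. As each becomes full, use the gain of at least $H/m$ to raise it to $-\varepsilon$. This does not affect the choice of senders or receivers.

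The transfer that fills the last negative member gains at least $1/m$. For small $\varepsilon$, this pays for raising those $P$ members to $\varepsilon$, which again gives a $P$-configuration. Since $n\asymp R$ and $P\asymp k$, (2) and §4.1 prove the lower bounds of Theorem 2.

### 4.3 Constrained Triples

For Theorem 6, play the game with $\gamma=0$, $k=3$, and loads restricted to $\mathcal S$. The realization above still applies, with $\kappa=3\beta$. Put $\nu=\lfloor n/4\rfloor$. On elements $a_1,\dots,a_\nu$, $b_2,\dots,b_{2\nu}$, and $o_1,\dots,o_\nu$, define

$$
S_{ij}=\{a_i,\,b_{i+j},\,o_j\}\quad(1\le i,j\le\nu),\qquad \phi_j(l)=\varepsilon^j\big(3\nu+(-1)^jl\big),
$$

with $\varepsilon>0$ small. Order the sets by increasing *round* $j$, and within a round by decreasing $(-1)^ji$. The rounds that use a given element are consecutive.

Keep $o_j$ at height $11\nu\varepsilon^{j+1}$. An element $a_l$ or $b_l$ starts at $-\phi_j(l)$, where $j$ is the first round that uses it. When it is used in round $j$, raise it to $-\phi_{j+1}(l)$. Start at the first set, with its raise already applied.

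After its raise, $S_{ij}$ has total height

$$
\varepsilon^{j+1}\big(5\nu+(-1)^j(2i+j)\big).
$$

These totals are positive and strictly decrease along the order, so the responses are legal.

It remains to check that the rule follows the order. Suppose $S_{ij}$ is next. Visited sets have positive totals. Elements of unvisited sets have heights $O_\nu(\varepsilon^{j+1})$, except for those $a_l$ and $b_l$ still to be used in round $j$, which have heights $-\phi_j(l)$. Among these, $a_i$ and $b_{i+j}$ are the lowest of their kinds by at least $\varepsilon^j$. Hence $S_{ij}$ is the unique minimizer for small $\varepsilon$, and all $\nu^2$ sets are visited.

The inequalities are strict, so the play is also legal for sufficiently small $\gamma>0$.

## 5. Discussion

The lower weight bound controls the cost of modulating an ensemble. When it is not small, even empty members carry enough weight that few of them can lag behind the optimum. Under the MSM, that bound is at least the nominal propensity. Strict overlap, usually assumed for statistical reasons, thus also guarantees a linear number of quantile searches.

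**Limitations.** We count the steps that two specific rules take to reach the exact optimum, with exact quantile searches. The hard ensembles use exponentially small differences in height. If a fixed tolerance suffices, one can instead bisect on the lower envelope of the admissible mixtures. The lower bounds of Theorem 2 are proved for integer $k\le m/2$, and a logarithmic gap remains in Theorem 6.

**Conclusion.** Monotonicity alone makes both transfer rules polynomial in the ensemble size. The greedy rule takes linearly many steps for location-scale predictors. For general predictors under the MSM, bulk transfers reduce the worst case from order $m^{3/2}$ to order $m\log m$.

## References

- A. Asadi, K. Chatterjee, E. Goharshady, M. Karrabi, A. Montaseri, and C. Pagano. Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs. arXiv:2601.23229, 2026.
- D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634, 2020.
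- W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 1967.
- J. Dorn and K. Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA*, 2022.
- D. Eppstein and D. S. Hirschberg. Choosing subsets with maximum weighted average. *Journal of Algorithms*, 1997.
- M. X. Goemans, S. Gupta, and P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. *IPCO*, 2017.
- Y. Jin, Z. Ren, and E. J. Candès. Sensitivity analysis of individual treatment effects: A robust conformal inference approach. *PNAS*, 2023.
- N. Kallus, X. Mao, and A. Zhou. Interval estimation of individual-level causal effects under unobserved confounding. *AISTATS*, 2019.
- M. G. Marmarelis, G. Ver Steeg, A. Galstyan, and F. Morstatter. Ensembled prediction intervals for causal outcomes under hidden confounding. arXiv:2306.09520, 2023.
- T. Radzik. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.
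- T. Radzik. Fractional combinatorial optimization. *Handbook of Combinatorial Optimization*, 1998.
- Z. Tan. A distributional approach for causal inference using propensity scores. *JASA*, 2006.
- É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 1985.
- G. Tóth. Point sets with many $k$-sets. *Discrete & Computational Geometry*, 2001.
- Q. Wang, X. Yang, and J. Zhang. A class of inverse dominant problems under weighted $\ell_\infty$ norm and an improved complexity bound for Radzik's algorithm. *Journal of Global Optimization*, 2006.

## Appendix A. Algorithm

The greedy option is the quantile maximizer of Marmarelis et al. (2023), written in terms of loads and stopped at their optimality condition.

1. Set $u_i\gets k/m$ for all $i$.
2. Solve (1) for $q$, with $v_i=F_i(q)$.
3. Find a lowest non-full member $r$ and a highest nonempty member $s$. If $v_s\le v_r$, return $q$.
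4. *Greedy:* move load $\min\{u_s,1-u_r\}$ from $s$ to $r$. *Bulk:* give the $j$-th lowest member the load $\min\{1,(k-j+1)_+\}$, for every $j$.
5. Return to step 2.

## Appendix B. Proofs

### Proof of Lemma 1

The loads $u_i^*=\min\{1,(k-i+1)_+\}$ minimize $\langle\cdot,z\rangle$, so $(u^*,z)$ satisfies (1). A non-final state has $v_i<z_i$ for all $i$. Subtracting the two instances of (1) gives

$$
Z:=\gamma\sum_i(z_i-v_i)=\langle u,v\rangle-\langle u^*,z\rangle>0.
$$

Rounding $v_i$ up to the nearest $z_j$ shows that

$$
z_i-v_i\ge\sum_{j<i}\ell_j\mathbf 1\{v_i\le z_j\},\qquad v_i\le z_1+\sum_j\ell_j\mathbf 1\{v_i>z_j\}.
$$

Also, $\langle u^*,z\rangle=kz_1+\sum_j\ell_j(k-j)_+$. Therefore

$$
\gamma\sum_j\ell_jC_j\ \le\ Z\ \le\ \sum_j\ell_j\big(U_j-(k-j)_+\big),
$$

and $\sum_j\ell_jE_j\ge Z/2>0$. ∎

### Proof of Theorem 2 (upper bounds)

Put $K=\lceil k\rceil$. We count non-final states, identifying each with the step taken from it.

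**Step 1: settled members.** For the greedy rule, let $\rho$ be the receiver's height. For the bulk rule, set the initial state aside and let $\rho$ be the $K$-th smallest height in the *preceding* state. In both cases, put $h=\#\{i:z_i<\rho\}$.

Members $1,\dots,h$ are always below $\rho$, so they are full. Consequently,

$$
E_j\le0\quad(j\le h),\qquad U_j\le k-h\quad(j\ge h).\tag{3}
$$

We have $h<K$. Otherwise $h=k$, and (3) makes every $E_j$ nonpositive, contrary to Lemma 1. Thus $\rho\le z_{h+1}\le z_K$.

Under the greedy rule, only the sender can cease to be full, and it is higher than the receiver. Hence $\rho$ and $h$ never decrease. The receiver has index greater than $h$.

Under the bulk rule, every nonempty member had height at most $\rho$ in the preceding state. A member above $z_j$ has index greater than $j$. Hence

$$
\text{for each }j>h,\ \ C_j\text{ fell by at least }\lceil U_j\rceil\text{ on arrival at the state.}\tag{4}
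$$

**Step 2: blocks and cells.** Define $p_0=K$, $p_{s+1}=\lfloor7p_s/8\rfloor$, and $g_s=K-p_s$. Let $L$ be the first index with $p_L=0$. Then

$$
\sum_sp_s\le8K,\qquad L\le1+\log_{8/7}K,\qquad p_s\le2p_{s+1}+1 .
$$

A state is in *block* $s$ if $g_s\le h<g_{s+1}$. Fix a block, and write $g=g_{s+1}$ and $d_j=z_g-z_j$. Fewer than $p_s/8$ indices satisfy $g_s<j<g$. Group those with $d_j>0$ into *cells* according to the value of $\lfloor\log_2d_j\rfloor$.

For a cell $\{I,\dots,J\}$, put $B_J=d_J^{-1}\sum_{i=I}^{g-1}d_i$. Then

$$
1\le B_J<p_s/4,\qquad\sum_{\text{cells of the block}}B_J\le p_s/2.\tag{5}
$$

The first statement holds because the sum includes $d_J$ and each term is less than $2d_J$. For the second, an index with $d_i\in[2^r,2^{r+1})$ contributes at most $d_i\sum_{r'\ge r}2^{-r'}<4$ in total.

**Step 3: three kinds of state.** For $j>h$, define

$$
V_j=k-h-U_j,\qquad A_j=C_j+j-h.
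$$

These are the total load and the number of the members $i>h$ with $v_i\le z_j$. Both are nonnegative and nondecreasing in $j$.

Call a state *outer* if $U_K>0$. Call it *far* if it is not outer and $E_j>0$ for some $g\le j<K$. Call it *near* otherwise.

In a far state, such an index $j$ satisfies

$$
0<k-j<U_j\le p_s,\qquad C_j<2U_j/\gamma,\qquad A_g\le A_j\le2Rp_s.\tag{6}
$$

The last inequality uses $A_j\le\min\{m,(1+2/\gamma)p_s\}$.

In a near state, $E_j\le0$ unless $h<j<g$. For these remaining indices, $E_j=j-h-V_j-\gamma C_j/2$. Lemma 1 therefore gives

$$
\sum_{j=h+1}^{g-1}\ell_j\Big(V_j+\frac\gamma2C_j\Big)<\sum_{j=h+1}^{g-1}\ell_j(j-h)=\sum_{i=h+1}^{g-1}d_i=:D .
$$

In particular $D>0$, so $h+1$ belongs to a cell. Let $J$ be its last index, so that $D\le d_JB_J$. Monotonicity of $V_j$ and $A_j$ yields $d_JV_J<D$ and $d_JA_J<(1+2/\gamma)D$. Moreover, $h\le g-2$ implies $k-h>K-g+1>7p_s/8$. With (5), we obtain

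$$
V_J<p_s/4,\qquad U_J>p_s/2,\qquad A_J\le2RB_J.\tag{7}
$$

**Step 4: the greedy count.** Call a step a *merge* if its sender and receiver are both fractional. A merge reduces the number of fractional members. Every other step is an *exchange*: the receiver is empty or the sender is full, so their loads are swapped. There are therefore at most $m$ merges.

List the steps in which a given member takes part. A *run* is a maximal stretch of this list in which the member keeps the same role. A run contains at most two exchanges. Indeed, an exchange either finds its receiver empty or leaves it full, so it is first or last in the receiver's run. The argument for senders is symmetric.

*Outer steps.* The sender is above $z_K$, so it never receives again. The step belongs to its last run. There are at most $2m$ outer exchanges.

*Near steps.* Consider the time interval during which $h+1$ lies in a given cell, with last index $J$. Every receiver in this interval is at or below $z_J$. Every sender is above $z_J$, by (6), (7), or the definition of an outer state. Hence each member's receptions in the interval lie in one run.

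From the first near state of the interval onward, every receiver is among the members counted by $A_J$ at that state, because neither heights nor $h$ decrease. The cell thus has at most $4RB_J$ near exchanges. By (5), there are at most $16RK$ near exchanges overall. If $N_s$ counts all near steps in block $s$, then $\sum_sN_s\le m+16RK$.

*Far steps.* From the first far state of block $s$ onward, (6) confines the block's receivers to a set of at most $2Rp_s$ members. Between two receiving runs in the block, a member must send from a height at most $z_g$. That step is near, since far and outer senders are above $z_g$. The far steps of the block therefore lie in at most $2Rp_s+N_s$ receiving runs.

The total number of steps is at most

$$
m+2m+16RK+\sum_s2(2Rp_s+N_s)\le5m+80RK .
$$

Since $RK\le kR+m$, the greedy bound follows.

**Step 5: the bulk count.** By (4), each outer state lowers $C_K$. There are at most $m$ such states.

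At the first near state of a cell, $C_J\le2RB_J$. By (4) and (7), each later near state of that cell lowers $C_J$ by more than $p_s/2$. The cell has at most $1+4RB_J/p_s$ near states. By (5), there are at most $K+2RL$ near states overall.

For a far state in block $s$, take $j$ from (6) and put $r=\lceil U_j\rceil$. Then $r\le p_s$, and both $r$ and $p_{s+1}$ are at least $K-j\ge1$. Let $\sigma\ge s+1$ be the largest index with $p_\sigma\ge\min\{r,p_{s+1}\}$. Then $h<g_\sigma\le j$.

Maximality gives $p_{\sigma+1}<r$, so $p_\sigma<2r$. Since $r\le p_s\le3p_{s+1}$, we also have $r\le3p_\sigma$. By (4), $C_{g_\sigma}$ has just fallen by at least $r>p_\sigma/2$. Its new value satisfies

$$
C_{g_\sigma}\le\min\{m,\ C_j+j-g_\sigma\}\le\min\{m,\ 2r/\gamma+p_\sigma\}\le6Rp_\sigma .
$$

Each $\sigma$ is therefore assigned to at most $1+12R$ far states. Including the initial state, the total is at most

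$$
1+m+K+L(1+14R)=O\big(m+R\log(k+1)\big).\qquad∎
$$

### Proof of Corollary 3

By Example 1,

$$
kR=m\min\Big\{\frac m{\Gamma+1},\ \frac{\overline\omega}{(\Gamma+1)\underline\omega}\Big\}.
$$

The value $\underline\omega$ lies between $\max\{e,1/\Gamma\}$ and twice that number. The ratio $\overline\omega/(\Gamma+1)$ is at most $1$, and it is at least $1/2$ when $e\le1/2$. The first two claims now follow from Theorem 2.

The uniform upper bounds follow from $\min\{\Gamma,m/\Gamma\}\le\sqrt m$ and $R\le m$. For the lower bounds, let $m\ge5$ and choose $k=\lfloor\sqrt m\rfloor$, $\Gamma=m/k-1$, and $e=1/(\Gamma+1)$. Then $R\asymp m$. ∎

### Proof of Proposition 4 (upper bounds)

Loads remain in $\{0,1\}$. Use $h$ from Step 1, with $h=0$ for the initial bulk state. By Lemma 1 and (3), every non-final state has an index $j>h$ with $U_j>(k-j)_+$. If $j>k$, replace it by $k$. Thus

$$
h<j\le k,\qquad U_j\ge k-j+1 .
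$$

Under the greedy rule, the sender is therefore above $z_{h+1}$, while the receiver is not. As long as $h$ is constant, each step lowers the number of empty members at or below $z_{h+1}$. That number is at most $m-k$, and $h$ takes at most $k$ values.

Under the bulk rule, set $C_j=m-j$ before the start, so that (4) also holds for the initial state. With $p=k-j+1$, the index $j$ is used at most $\lfloor(m-j)/p\rfloor=\lceil(m-k)/p\rceil$ times. Summing over $j$ proves the bound. ∎

### Proof of Theorem 5

We keep the notation of Steps 1–4. Every member strictly below the receiver is full. In block $s$ or later, at most $p_s$ such members have index greater than $g_s$. At a near state of block $s$, (7) improves this count to

$$
h-g_s+V_J<3p_s/8 .
$$

A near state also requires $p_s>8$.

*A member's near receptions in one block lie in one run.* Suppose that member $i$ receives at near states $t<t''$ of block $s$ and sends at some time $t'$ between them. At time $t'$, at least $K$ members are nonempty, and none of them is above $i$. Apart from $i$, at least $p_s-1>3p_s/4$ of them have index greater than $g_s$.

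One of these, say $i'$, is not strictly below $i$ at either $t$ or $t''$. Then $F_{i'}-F_i$ is nonnegative, nonpositive, and nonnegative at three increasing points. This contradicts single crossing.

*Few members receive in several blocks.* Let $M_s$ be the set of receivers in block $s$, and suppose that $n$ of them also receive in a later block. For each of these, fix one reception in block $s$ and one in a later block. Mark a pair of them if one is strictly below the other at one of the latter's two fixed receptions. At most $2p_sn$ pairs are marked.

The distribution functions of an unmarked pair would meet between their two receptions in block $s$, and again between their two later receptions. Every pair is therefore marked. Hence $\binom n2\le2p_sn$, and $n\le5p_s$. Counting each member once more for its last block gives

$$
\sum_s|M_s|\le m+40K\le41m .
$$

By the first claim, block $s$ has at most $2|M_s|$ near exchanges, so $\sum_sN_s=O(m)$. As in Step 4, it has at most $2(|M_s|+N_s)$ far exchanges. Merges and outer exchanges contribute at most $3m$ further steps. ∎

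### Proof of Theorem 6 (upper bound)

A set $S'$ has $q(S')>q(S)$ exactly when $\sum_{i\in S'}f_i(q(S))<\kappa$. The roots therefore strictly increase, and the iteration stops only at the maximum.

Let $S_0,\dots,S_N$ be the iterates, and discard elements that belong to none of them. Write $v^t_i=f_i(q(S_t))$ and $v(S)=\sum_{i\in S}v_i$. For $t<N$, put $G_t=\kappa-v^t(S_{t+1})>0$.

**Geometric decay.** Let $z_i$ now be the value of $v_i^t$ at the last time that $i\in S_t$. Define

$$
y_i^t=(z_i-v_i^t)_+,\qquad Y_t=\sum_iy_i^t .
$$

Each $y_i^t$ is nonincreasing in $t$. If $y^t_i>0$, then the last use of $i$ is at some $t'>t$. Since $S_{t+1}$ is a minimizer at time $t$,

$$
y_i^t\le v^{t'}(S_{t'})-v^t(S_{t'})=\kappa-v^t(S_{t'})\le G_t .
$$

Thus $Y_t\le nG_t$. We also have $G_t=y^t(S_{t+1})-y^{t+1}(S_{t+1})\le Y_t-Y_{t+1}$. Hence

$$
Y_{t+1}\le(1-1/n)Y_t.\tag{8}
$$

**Few scales.** Put $\Delta_t=y^{t+1}(S_{t+1})=z(S_{t+1})-\kappa\ge0$. Let $T_t$ be $\Delta_t$ rounded up to an integer power of $2n$, with $T_t=0$ if $\Delta_t=0$. We claim that $T_t$ takes at most $6(n+1)$ values. This is a version of Goemans' lemma, which we prove by the standard pigeonhole argument.

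Suppose the claim fails. Taking every second positive scale gives $3(n+1)$ positive values of $\Delta_t$, each less than $1/(2n)$ times the one before. Each is the inner product of $(z,-\kappa)$ with a vector in $\{0,1\}^{n+1}$.

These vectors have $(n+1)^{3(n+1)}$ combinations with coefficients in $\{0,\dots,n\}$. The combinations take at most $(3n(n+1)+1)^{n+1}$ values, which is fewer. Two of them coincide, so the selected $\Delta_t$ satisfy a nontrivial integer relation with coefficients of size at most $n$.

Let $\Delta$ be the largest value with a nonzero coefficient. Its term has size at least $\Delta$, while the other terms total less than $n\Delta/(2n-1)\le\Delta$. This contradiction proves the claim.

**Steps at one scale.** Fix $T$ and consider the steps with $T_t=T$. After such a step, $y_i^{t+1}\le T$ for every $i\in S_{t+1}$. At most $n$ of these steps can therefore have $y_i^t>T$ for some $i\in S_{t+1}$.

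In each remaining step, $0<G_t\le y^t(S_{t+1})\le nT$. It follows that $T>0$ and

$$
\frac T{2n}<\Delta_t\le Y_t\le n^2T .
$$

By (8), at most $1+n\ln(2n^3)$ steps satisfy these inequalities. Altogether,

$$
N\le6(n+1)\big(n+1+n\ln(2n^3)\big)=O(n^2\log n).\qquad∎
$$
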